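\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rer}{\textsf{SGD-RER}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lop}{\mathcal{L}_{\mathsf{op}}}
\newcommand{\lpred}{\mathcal{L}_{\mathsf{pred}}}
\DeclareMathOperator{\tr}{Tr}

\title{A Short Analysis of Reverse Experience Replay\\
for Streaming Linear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a stable linear dynamical system from one
trajectory by SGD with Reverse Experience Replay (\rer). Jain, Kowshik, Nagaraj
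and Netrapalli proved that this streaming algorithm has nearly optimal parameter
error and prediction error, with no mixing time in the leading terms. We give a
short, elementary proof of both theorems. Running the adjoint of the algorithm on
a test vector writes the averaged error as a bias term plus a single martingale,
whose quadratic variation obeys a deterministic inequality. The parameter bound
then follows from a scalar recursion for one moment, and the prediction bound
from the Cauchy--Schwarz inequality. The argument needs no minimum burn-in, and
it removes every lower order term except the bias.
\end{abstract}

\section{Introduction}

Linear system identification asks for an estimate of $A^*\in\R^{d\times d}$ from
a single trajectory $(X_0,\dots,X_T)$ of
\begin{equation}\label{eq:model}
X_{\tau+1}=A^*X_\tau+\eta_\tau,\qquad \eta_\tau\overset{\text{i.i.d.}}{\sim}\mu .
\end{equation}
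Ordinary least squares is nearly optimal for this task \cite{SMTJR,SR}. A
streaming algorithm that sees only gradients has a harder job, because dependence
between samples can bias constant step-size SGD \cite{NWBJN}. Jain, Kowshik,
Nagaraj and Netrapalli \cite{JKNN} resolved this by cutting the stream into
buffers and replaying each buffer backwards. Their main theorem says that the
resulting algorithm, \rer, has operator norm error of order
\[
\sqrt{\frac{(d+\log T)\,\sigma_{\max}(\Sigma)}{T\,\sigma_{\min}(G)}}
\]
with high probability, up to lower order terms. Here $\Sigma$ is the covariance
of the noise and $G$ is that of the state. A companion theorem gives expected
excess prediction error of order $d\tr(\Sigma)/T$.

In \cite{JKNN} the two theorems have largely separate proofs. The first builds up
operator norm estimates for products of random matrices and feeds them into two
nested inductions on conditional exponential moments. The second estimates the
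covariance of each iterate from above and below, then the cross-covariances of
different iterates, and then the resolvent of a non-symmetric mean matrix.

In this paper we obtain both theorems from one deterministic lemma about a
sequence of vectors (Lemma~\ref{lem:adjoint}) and one moment bound for these
vectors (Lemma~\ref{lem:moment}). Beyond textbook inequalities, the only outside
fact we use is the standard net bound for the operator norm.

\paragraph{Related Work.}
The closest work is \cite{JKNN}, and we keep three of its ideas. The first is the
coupling that makes the buffers independent. The second is that reverse order
makes each noise vector independent of the matrices that later multiply it. The
third is a telescoping of squared norms, which appears within a buffer in
\cite[Claims 1 and 3]{JKNN} and across buffers, inside an exponential moment, in
the proof of \cite[Theorem 33]{JKNN}. Our inequality \eqref{eq:energy} is a
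pathwise form of that cancellation. We prove everything that we use from
\cite{JKNN}.

Reverse replay was proposed independently for reinforcement learning in
\cite{Rot}. The method of \cite{JKNN} was extended to non-linear systems in
\cite{JKNN2} and to Q-learning in \cite{ACJNN}. In the latter setting, \cite{JLX}
revisits the contraction over one buffer by counting the terms of the expanded
matrix product. We know of no shorter proof of the theorems of \cite{JKNN} than
the original one.

For independent data, writing an averaged iterate as a weighted sum of the noise
goes back at least to \cite{PJ}, and \cite{JKKNPS} gives a short analysis in
expectation through the stationary covariance of SGD. Moment bounds for random
matrix products are developed in \cite{HNTW}, and are applied to linear
stochastic approximation in \cite{DMNSSW,DMNS}. From the latter works we take the
idea of a moment whose order is limited by the step size. We do not need their
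matrix inequalities, since we follow one vector at a time. Finally, the
triangular comparison behind the left side of \eqref{eq:buffer} is a discrete
version of a classical argument for adaptive filters under persistent excitation
\cite{SM,And}.

\paragraph{Paper Organization.}
Sections~\ref{sec:setting} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:results} states the theorems and compares them with those of
\cite{JKNN}. Section~\ref{sec:idea} explains the argument, and the appendix gives
the complete proofs.

\section{Problem Setting and Notation}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|v\|_M^2=v^\top Mv$. The extreme singular values of $M$ are
$\sigma_{\max}(M)$ and $\sigma_{\min}(M)$, and $\kappa(M)$ is their ratio. For a
random scalar, vector or matrix $Y$, let $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$.
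Logarithms are natural. The assumptions on \eqref{eq:model} are those of
\cite{JKNN}.

\begin{assumption}\label{as:stable}
\textbf{Stability.} $\|A^*\|<1$.
\end{assumption}

\begin{assumption}\label{as:noise}
\textbf{Sub-Gaussian Noise.} The noise has mean zero and covariance
$\Sigma\succ0$. For some $C_\mu\ge1$ and all $x\in\R^d$,
$\E\exp\ip{x}{\eta_\tau}\le\exp(C_\mu\|x\|_\Sigma^2/2)$.
\end{assumption}

\begin{assumption}\label{as:stat}
\textbf{Stationarity.} $X_0$ is independent of the noise and has the stationary
law $\pi$.
\end{assumption}

Thus $\pi$ is the law of $\sum_{i\ge0}(A^*)^i\eta_i$, and its covariance is
$G=\sum_{i\ge0}(A^*)^i\Sigma(A^{*\top})^i\succeq\Sigma$.

\paragraph{Problem Statement.}
An estimate $A$ is judged by its parameter error $\lop(A)=\|A-A^*\|$, and by its
prediction error $\lpred(A)=\E\|X_1'-AX_0'\|^2$ on a fresh stationary transition
$(X_0',X_1')$. Expanding the square gives
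\begin{equation}\label{eq:pred}
\lpred(A)-\tr(\Sigma)=\|(A-A^*)G^{1/2}\|_F^2 .
\end{equation}

\section{Algorithm}\label{sec:alg}

The inputs of \rer\ \cite[Algorithm 1]{JKNN} are a buffer size $B\ge1$, a gap
$u\ge1$, a bound $R$ and a step size $\gamma$. Let $S=B+u\le T$ and
$N=\lfloor T/S\rfloor$. Buffer $s$ consists of the times $(s-1)S\le\tau<sS$. Its
first $u$ times are the gap, and the rest form the set
\[
J_s=\{sS-B,\dots,sS-1\}.
\]
Starting from $A=A_0=0$, the algorithm does the following for $s=1,\dots,N$.
\begin{enumerate}[noitemsep]
\item If a state in buffer $s$ has $\|X_\tau\|^2>R$, stop and return the
estimate $0$.
\item For $\tau\in J_s$ in \emph{decreasing} order, set
$A\leftarrow A-2\gamma(AX_\tau-X_{\tau+1})X_\tau^\top$.
\item Record $A_s=A$.
\end{enumerate}
With burn-in $a$, the estimate after buffer $t>a$ is the tail average
\[
\hat A_{a,t}=\frac1{t-a}\sum_{s=a+1}^tA_s .
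\]

\section{Main Results}\label{sec:results}

Throughout, Assumptions~\ref{as:stable}--\ref{as:stat} hold and the parameters
satisfy:
\begin{enumerate}[noitemsep]
\item $\alpha\ge8$ and $R\ge8C_\mu^2\,\alpha\tr(G)\log T$;
\item $\|(A^*)^u\|\le T^{-3}$;
\item $0<\gamma\le\frac1{2BR}$.
\end{enumerate}
Fix any integers $0\le a<t\le N$, and put
\begin{equation}\label{eq:beta}
\varepsilon=\frac{\gamma B\sigma_{\min}(G)}{16},\qquad
\beta=\min\Big\{1,\ \frac{e^{-\varepsilon a}}{\varepsilon(t-a)}\Big\}.
\end{equation}
In both theorems $C$ is an absolute constant.

\begin{theorem}[Parameter error]\label{thm:op}
With probability at least $1-4T^{-\alpha}$,
\[
\lop(\hat A_{a,t})\le
C\sqrt{\frac{C_\mu(d+\alpha\log T)\,\sigma_{\max}(\Sigma)}
{(t-a)B\,\sigma_{\min}(G)}}+6\beta\,\|A_0-A^*\| .
\]
\end{theorem}

\begin{theorem}[Prediction error]\label{thm:pred}
\[
\E\,\lpred(\hat A_{a,t})-\tr(\Sigma)\le
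C\,\frac{d\tr(\Sigma)}{(t-a)B}+4\beta^2\tr(G)\,\|A_0-A^*\|^2 .
\]
\end{theorem}

These statements contain Theorems 1 and 2 of \cite{JKNN} and their formal
versions, Theorems 5 and 6, as the following observations show.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Parameters.} The choices in \cite{JKNN} are $\alpha\ge22$,
$u\ge\alpha\log T/\log(1/\|A^*\|)$, $B=10u$, a step size at most $1/(4BR)$, and
$R\ge C(\alpha)\tr(\Sigma)\log T/(1-\|A^*\|^2)$ for a suitably large constant
$C(\alpha)$. Since $\tr(G)\le\tr(\Sigma)/(1-\|A^*\|^2)$, they meet our
conditions, and $C(\alpha)=8C_\mu^2\alpha$ suffices.

\item \textbf{Leading terms.} These are the same as in \cite{JKNN}. If $B=10u$,
$a=\lfloor N/2\rfloor$ and $t=N$, then $(t-a)B\ge T/5$, which gives the rates in
the introduction. Taking $\alpha=102$ gives failure probability at most
$T^{-100}$.

\item \textbf{Bias.} Up to constants, $e^{-\varepsilon a}/(\varepsilon(t-a))$ is
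the bias factor derived in \cite[Appendices E and G]{JKNN}. For the step sizes
used there, $1/\varepsilon=O(R/\sigma_{\min}(G))$. Their Theorems 5 and 6 display
this factor after substituting $R=O(d\,\sigma_{\max}(G)\log T)$. The same
substitution in \eqref{eq:beta} gives their expression:
\[
\beta^2\le\beta\le c_3\,\frac{d\kappa(G)\log T}{t-a}
\exp\Big(-\frac{c_2\,a}{d\kappa(G)\log T}\Big).
\]
Some upper bound on $R$ is necessarily implicit in that expression, because the
iterates stay at $A_0$ in the limit $R\to\infty$.

\item \textbf{What is no longer needed.} We do not assume
$a>c_0(d+\alpha\log T)$, $T^{\alpha/2}>cd\kappa(G)$ or
$d\le\operatorname{Poly}(T)$. The remaining terms of
\cite[Theorems 5 and 6]{JKNN} are absent, among them the two variance terms of
the prediction bound that grow with $\kappa(G)$.
\end{enumerate}
The minimax lower bounds in \cite{JKNN,SMTJR} are separate results, and we do not
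reprove them.

\section{Idea Behind Proofs}\label{sec:idea}

\paragraph{Truncated Coupled Process.}
As in \cite{JKNN}, we restart the chain independently in each buffer. We then
replace each large covariate by zero, instead of conditioning on the event that
none is large. A covariate is known before its noise vector is drawn, so this
keeps the noise exactly centred. The corrections that conditioning requires
\cite[Lemmas 23 and 24, Claim 2]{JKNN} do not arise.

\paragraph{Adjoint Recursion.}
To evaluate the averaged error on a vector $y$, we pass $y$ through the updates
from last to first, adding a new copy of $y$ at each averaged iterate. Let $v_s$
be the vector that enters buffer $s$. The algorithm reads a buffer backwards, so
its adjoint reads it forwards in time. The whole noise contribution is therefore
one martingale. Let $Q$ be the sum of its squared coefficients, and $h=2\gamma$.
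On every sample path, with $Z_\tau$ the truncated covariates,
\begin{equation}\label{eq:sandwich}
\frac h4\sum_{s>a}\sum_{\tau\in J_s}\ip{Z_\tau}{v_s}^2
\ \le\ hQ\ \le\ 2\sum_{s>a}\ip{y}{v_s}.
\end{equation}

\paragraph{Parameter Error.}
By the right side of \eqref{eq:sandwich}, it is enough to bound the vectors
$v_s$. One buffer contracts their $L^p$ norm by $e^{-\varepsilon}$, even for $p$
of order $d+\alpha\log T$. This gives a scalar recursion that controls both $Q$
and the bias. The recursion replaces the series expansion, the Paley--Zygmund
step, the union bound over sets of buffers and the operator norm bounds of
\cite[Lemmas 28--32]{JKNN}. One standard martingale tail bound then replaces the
two inductions of \cite[Lemma 27 and Theorem 33]{JKNN}.

\paragraph{Prediction Error.}
The left side of \eqref{eq:sandwich} is quadratic in the $v_s$ and the right side
is linear. After taking expectations, Cauchy--Schwarz therefore bounds $\E Q$ by
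a multiple of its own square root. This step replaces the covariance and
resolvent calculations of \cite[Appendices F--I]{JKNN}.

\section{Conclusion}

Both guarantees for \rer\ come from the same fact: the quadratic variation of the
averaged error is paid for by the squared length that the adjoint vector loses.
Mixing is needed only to make the buffers independent. Our proof, like the
original, uses a step size of order at most $1/(BR)$. It would be interesting to
have an equally short analysis for the step size $1/(2R)$ used in the experiments
of \cite{JKNN}.

\begin{thebibliography}{99}\small

\bibitem{JKNN}
P.~Jain, S.~S. Kowshik, D.~Nagaraj and P.~Netrapalli.
Streaming linear system identification with reverse experience replay.
\emph{NeurIPS}, 2021. arXiv:2103.05896.

\bibitem{SMTJR}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan and B.~Recht.
Learning without mixing: Towards a sharp analysis of linear system
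identification. \emph{COLT}, 2018.

\bibitem{SR}
T.~Sarkar and A.~Rakhlin.
Near optimal finite time identification of arbitrary linear dynamical systems.
\emph{ICML}, 2019.

\bibitem{NWBJN}
D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain and P.~Netrapalli.
Least squares regression with Markovian data: Fundamental limits and algorithms.
\emph{NeurIPS}, 2020.

\bibitem{Rot}
E.~Rotinov. Reverse experience replay. arXiv:1910.08780, 2019.

\bibitem{JKNN2}
P.~Jain, S.~S. Kowshik, D.~Nagaraj and P.~Netrapalli.
Near-optimal offline and streaming algorithms for learning non-linear dynamical
systems. \emph{NeurIPS}, 2021. arXiv:2105.11558.

\bibitem{ACJNN}
N.~Agarwal, S.~Chaudhuri, P.~Jain, D.~Nagaraj and P.~Netrapalli.
Online target Q-learning with reverse experience replay: Efficiently finding the
optimal policy for linear MDPs. \emph{ICLR}, 2022. arXiv:2110.08440.

\bibitem{JLX}
N.~Jiang, J.~Li and Y.~Xue.
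A tighter convergence proof of reverse experience replay. arXiv:2408.16999, 2024.

\bibitem{PJ}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem{JKKNPS}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla and A.~Sidford.
A Markov chain theory approach to characterizing the minimax optimality of
stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

\bibitem{HNTW}
D.~Huang, J.~Niles-Weed, J.~A. Tropp and R.~Ward.
Matrix concentration for products. arXiv:2003.05437, 2020.

\bibitem{DMNSSW}
A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman and H.-T. Wai.
Tight high probability bounds for linear stochastic approximation with fixed
stepsize. arXiv:2106.01257, 2021.

\bibitem{DMNS}
A.~Durmus, E.~Moulines, A.~Naumov and S.~Samsonov.
Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of
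linear stochastic approximation. arXiv:2207.04475, 2022.

\bibitem{SM}
M.~M. Sondhi and D.~Mitra.
New results on the performance of a well-known class of adaptive filters.
\emph{Proceedings of the IEEE}, 64(11):1583--1597, 1976.

\bibitem{And}
B.~D.~O. Anderson.
Exponential stability of linear equations arising in adaptive identification.
\emph{IEEE Transactions on Automatic Control}, 22(1):83--88, 1977.

\bibitem{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section*{Organization of the appendix}
Appendices~\ref{app:basic} and~\ref{app:coupling} reduce the problem to bounded,
independent buffers. Appendices~\ref{app:adjoint} and~\ref{app:moment} contain
the two main lemmas. Appendices~\ref{app:op} and~\ref{app:pred} deduce the
theorems.

\section{Basic Lemmas and Notations}\label{app:basic}

We abbreviate
\[
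h=2\gamma,\qquad n=t-a,\qquad \lambda=\sigma_{\min}(G),\qquad
p=5d+\alpha\log T .
\]
Since $T\ge2$, we have $\alpha\log T\ge5$ and hence $p\le2\alpha d\log T$. Since
$\tr(G)\ge d\lambda$, we have
$\varepsilon\le\lambda/(32R)\le1/(256C_\mu^2\alpha d\log T)$. Thus
\begin{equation}\label{eq:small}
hBR\le1\qquad\text{and}\qquad 128\,C_\mu^2\,p\,\varepsilon\le1 .
\end{equation}
In particular, $\|I-hxx^\top\|\le1$ whenever $\|x\|^2\le R$.

Say that a real random variable $\xi$ has \emph{proxy} $\nu>0$ if
$\E e^{\theta\xi}\le e^{\theta^2\nu/2}$ for all real $\theta$. Averaging over
$\theta\sim\mathcal N(0,1/(2\nu))$, and then using $e^x\ge1+x^2/2$ for $x\ge0$,
gives the familiar bounds
\begin{equation}\label{eq:subg}
\E e^{\xi^2/(4\nu)}\le\sqrt2,\qquad \E\xi^4\le16\nu^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $X\sim\pi$ and $Z=X\,\mathbf 1[\|X\|^2\le R]$. Then:
\begin{enumerate}[label=(\alph*),noitemsep]
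\item $\Pb(\|X\|^2>R)\le T^{-\alpha}/(2T+1)$;
\item $\E\ip Zv^2\ge\frac12\|v\|_G^2$ and $\E\ip Zv^4\le16C_\mu^2\|v\|_G^4$ for
every $v\in\R^d$;
\item $\tr(G)\le2T\tr(\Sigma)$, and hence $\lambda\le2T\sigma_{\max}(\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The series for $\pi$, independence and Fatou's lemma show that $\ip Xv$ has proxy
$C_\mu\|v\|_G^2$. So \eqref{eq:subg} gives the fourth moment bound in (b), for
$X$ and therefore for $Z$. Applying \eqref{eq:subg} to the coordinates of $X$,
and Jensen's inequality with weights $G_{ii}/\tr(G)$, gives
$\E\exp\big(\|X\|^2/(4C_\mu\tr G)\big)\le\sqrt2$. Hence
\[
q:=\Pb(\|X\|^2>R)\le\sqrt2\,T^{-2C_\mu\alpha}
\le\min\Big\{\frac{T^{-\alpha}}{2T+1},\ \frac1{64C_\mu^2}\Big\},
\]
which proves (a). By Cauchy--Schwarz, truncation lowers $\E\ip Xv^2=\|v\|_G^2$ by
at most $4C_\mu\|v\|_G^2\sqrt q\le\frac12\|v\|_G^2$. This proves (b). For (c),
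split the series for $G$ after $u$ terms to get
$\tr(G)\le u\tr(\Sigma)+\|(A^*)^u\|^2\tr(G)\le T\tr(\Sigma)+\frac12\tr(G)$.
\end{proof}

\section{Initial Coupling}\label{app:coupling}

By \eqref{eq:model}, the update at time $\tau$ changes the error $\Delta=A-A^*$
according to
\begin{equation}\label{eq:update}
\Delta\leftarrow\Delta(I-hX_\tau X_\tau^\top)+h\eta_\tau X_\tau^\top .
\end{equation}
Apart from the truncation, the next definition and lemma follow
\cite[Definition 1, Lemmas 10 and 11]{JKNN}.

\begin{define}[Truncated coupled process]
At the start of each buffer $s\le t$, draw $\tilde X_{(s-1)S}\sim\pi$
independently of everything else. Within the buffer, let
$\tilde X_{\tau+1}=A^*\tilde X_\tau+\eta_\tau$, and put
$Z_\tau=\tilde X_\tau\mathbf 1[\|\tilde X_\tau\|^2\le R]$. Starting from
$\tilde\Delta_0=\Delta_0=A_0-A^*$, run \eqref{eq:update} in the order of the
algorithm with $Z_\tau$ in place of $X_\tau$. Let $\tilde\Delta_s$ be the result
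after buffer $s$, and let
$\bar\Delta=\frac1n\sum_{s=a+1}^t\tilde\Delta_s$.
\end{define}

The blocks $(Z_\tau,\eta_\tau)_{\tau\in J_s}$ are independent for different $s$,
and each $Z_\tau$ has the law of $Z$ in Lemma~\ref{lem:basic}.

\begin{lemma}\label{lem:coupling}
On an event $\cD$ of probability at least $1-T^{-\alpha}$, we have
$\|\hat A_{a,t}-A^*-\bar\Delta\|\le16/T$.
\end{lemma}

\begin{proof}
Let $\cD$ be the event that all the $X_\tau$ and $\tilde X_\tau$ have squared
norm at most $R$. There are at most $2T+1$ of them, so
$\Pb(\cD^c)\le T^{-\alpha}$ by Lemma~\ref{lem:basic}(a). On $\cD$ the algorithm
does not stop early, $Z_\tau=\tilde X_\tau$, and $\|\eta_\tau\|\le2\sqrt R$. Each
update increases $\|\Delta\|$ by at most $2hR\le2/B$, so $\|\Delta\|\le1+2t$
during the first $t$ buffers. The two chains share their noise through the gap,
so $\|X_\tau-Z_\tau\|\le2\sqrt R\,\|(A^*)^u\|$ for $\tau\in J_s$.

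One update turns the difference $\Delta-\tilde\Delta$ of the two errors into
\[
(\Delta-\tilde\Delta)(I-hZ_\tau Z_\tau^\top)
+h\Delta(Z_\tau Z_\tau^\top-X_\tau X_\tau^\top)
+h\eta_\tau(X_\tau-Z_\tau)^\top .
\]
Its norm therefore grows by at most
$2h\sqrt R\,(\|\Delta\|+1)\|X_\tau-Z_\tau\|\le16t\|(A^*)^u\|/B$. Over $tB$
updates it stays at most $16t^2\|(A^*)^u\|\le16/T$, and averaging preserves this
bound.
\end{proof}

\section{Bias Variance Decomposition}\label{app:adjoint}

\begin{define}[Adjoint recursion]
Fix $y\in\R^d$, and let
$H_s=(I-hZ_{sS-1}Z_{sS-1}^\top)\cdots(I-hZ_{sS-B}Z_{sS-B}^\top)$. With the
convention $H_{t+1}v_{t+1}=0$, define
\begin{equation}\label{eq:v}
v_s=H_{s+1}v_{s+1}+y\,\mathbf 1[s>a],\qquad s=t,t-1,\dots,0 .
\end{equation}
The product $H_sv_s$ is computed by starting from $w=v_s$ and performing, for
$\tau\in J_s$ in \emph{increasing} order, the step
\begin{equation}\label{eq:w}
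r_\tau=\ip{Z_\tau}{w},\qquad w\leftarrow w-hr_\tau Z_\tau .
\end{equation}
This defines the numbers $r_\tau$. Put $Q_s=\sum_{\tau\in J_s}r_\tau^2$,
$Q=\sum_{s=1}^tQ_s$ and $M=h\sum_{s=1}^t\sum_{\tau\in J_s}r_\tau\eta_\tau$.
\end{define}

\begin{lemma}\label{lem:adjoint}
On every sample path, and for $1\le s\le t$,
\begin{gather}
n\bar\Delta y=\Delta_0v_0+M,\label{eq:decomp}\\
\frac h4\sum_{\tau\in J_s}\ip{Z_\tau}{v_s}^2\ \le\ hQ_s\ \le\
\|v_s\|^2-\|H_sv_s\|^2,\label{eq:buffer}\\
hQ\le2\sum_{s=a+1}^t\ip y{v_s}.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that the update at time $\tau$ takes $\tilde\Delta$ to $\tilde\Delta'$,
and that \eqref{eq:w} takes $w$ to $w'$. Then
\[
\tilde\Delta'w=\tilde\Delta w'+hr_\tau\eta_\tau,\qquad
\|w\|^2-\|w'\|^2=h(2-h\|Z_\tau\|^2)\,r_\tau^2\ge hr_\tau^2 .
\]
Chaining the first relation through buffer $s$ gives
$\tilde\Delta_sv_s-\tilde\Delta_{s-1}H_sv_s=h\sum_{\tau\in J_s}r_\tau\eta_\tau$.
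Summing over $s$ and using \eqref{eq:v} gives \eqref{eq:decomp}.

Chaining the second relation gives the right side of \eqref{eq:buffer}. Summing
that over $s$, and dropping the term $-\|H_1v_1\|^2$, gives \eqref{eq:energy}:
\[
hQ\le\sum_{s=1}^t\big(\|v_s\|^2-\|H_{s+1}v_{s+1}\|^2\big)
=\sum_{s=a+1}^t\big(\|v_s\|^2-\|v_s-y\|^2\big)
\le2\sum_{s=a+1}^t\ip y{v_s}.
\]

Finally, \eqref{eq:w} shows that for $\tau\in J_s$,
\[
\ip{Z_\tau}{v_s}=r_\tau+\sum_{\tau'\in J_s,\ \tau'<\tau}
h\ip{Z_\tau}{Z_{\tau'}}\,r_{\tau'} .
\]
So the vector $(\ip{Z_\tau}{v_s})_{\tau\in J_s}$ equals $(I+L)r$, where
$r=(r_\tau)_{\tau\in J_s}$ and $L$ is a $B\times B$ matrix with entries at most
$hR$ in absolute value. Since $\|L\|\le\|L\|_F\le hBR\le1$, its squared length is
at most $4Q_s$. This is the left side of \eqref{eq:buffer}.
\end{proof}

\paragraph{Martingale structure.}
Reveal first the restart points and all the noise in the gaps. Then reveal the
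remaining $\eta_\tau$ one at a time in the order of the adjoint recursion:
$J_t,J_{t-1},\dots,J_1$, each in increasing time. The covariate $Z_\tau$ depends
only on the restart point and the earlier noise of its own buffer. The
coefficient $r_\tau$ is a bounded function of $Z_\tau$ and of the covariates that
precede it in this order. Hence $r_\tau$ is known before $\eta_\tau$ is revealed,
and $\eta_\tau$ is independent of everything revealed before it. So $M$ is a sum
of martingale differences. Their orthogonality, and Assumption~\ref{as:noise}
applied to each in turn, give
\begin{equation}\label{eq:mart}
\E\|M\|^2=\tr(\Sigma)\,h^2\,\E Q,\qquad
\E\exp\Big(\ip xM-\tfrac12C_\mu\|x\|_\Sigma^2\,h^2Q\Big)\le1
\quad\text{for all }x\in\R^d .
\end{equation}

\section{Moment Inequalities}\label{app:moment}

\begin{lemma}\label{lem:moment}
We have $\|v_s\|_{L^p}\le2\|y\|/\varepsilon$ for $0\le s\le t$, and
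$\|v_0\|_{L^p}\le n\beta\|y\|$.
\end{lemma}

\begin{proof}
Let $1\le s\le t$ and condition on the blocks $s+1,\dots,t$. This fixes $v=v_s$
and does not change the law of block $s$. If $v\ne0$, put
\[
W=\frac1{B\|v\|_G^2}\sum_{\tau\in J_s}\ip{Z_\tau}v^2 .
\]
Lemma~\ref{lem:basic}(b) and convexity of the square give $\E W\ge\frac12$ and
$\E W^2\le16C_\mu^2$. Since $hB\lambda/4=8\varepsilon$, \eqref{eq:buffer} gives
$\|H_sv\|^2\le(1-8\varepsilon W)\|v\|^2\le e^{-8\varepsilon W}\|v\|^2$. Using
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, and then \eqref{eq:small}, we get
\[
\frac{\E\|H_sv\|^p}{\|v\|^p}\le\E e^{-4p\varepsilon W}
\le1-2p\varepsilon+128C_\mu^2p^2\varepsilon^2\le e^{-p\varepsilon}.
\]
Removing the conditioning, $\|H_sv_s\|_{L^p}\le e^{-\varepsilon}\|v_s\|_{L^p}$.
Now \eqref{eq:v} and Minkowski's inequality give
\[
\|v_{s-1}\|_{L^p}\le e^{-\varepsilon}\|v_s\|_{L^p}+\|y\|\,\mathbf 1[s-1>a],
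\qquad \|v_t\|_{L^p}=\|y\| .
\]
Therefore
$\|v_s\|_{L^p}\le\|y\|\sum_{j\ge0}e^{-\varepsilon j}$ and
$\|v_0\|_{L^p}\le\|y\|\sum_{s=a+1}^te^{-\varepsilon s}$. Both claims follow,
because $\sum_{j\ge1}e^{-\varepsilon j}\le1/\varepsilon$ and $\varepsilon\le1$.
\end{proof}

\section{Parameter Error Bound: Proof of Theorem~\ref{thm:op}}\label{app:op}

Fix unit vectors $x,y$, and put $\nu=C_\mu\sigma_{\max}(\Sigma)$. By
\eqref{eq:energy} and Lemma~\ref{lem:moment}, $\|hQ\|_{L^p}\le4n/\varepsilon$.
Note that $h/\varepsilon=32/(B\lambda)$. By Markov's inequality for $p$-th
moments, each of the bounds
\[
\|v_0\|\le e\,n\beta,\qquad \nu h^2Q\le V:=\frac{128\,e\,\nu n}{B\lambda}
\]
fails with probability at most $e^{-p}$. Applying \eqref{eq:mart} to the vector
$\theta x$, with $\theta=\sqrt{2p/V}$, gives
\[
\Pb\big(\ip xM>\sqrt{2pV},\ \nu h^2Q\le V\big)
\le e^{-\theta\sqrt{2pV}+\theta^2V/2}=e^{-p}.
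\]
So by \eqref{eq:decomp}, with probability at least $1-3e^{-p}$,
\begin{equation}\label{eq:pair}
\ip x{\bar\Delta y}\le e\beta\|\Delta_0\|+16\sqrt{\frac{e\,p\,\nu}{nB\lambda}} .
\end{equation}

The unit sphere has a $\frac14$-net $\mathcal N$ with at most $9^d$ points, and
every $d\times d$ matrix $K$ satisfies
$\|K\|\le2\max_{x,y\in\mathcal N}\ip x{Ky}$
\cite[Corollary 4.2.13 and Exercise 4.4.3]{Ver}. The probability that
\eqref{eq:pair} fails for some pair in the net is at most
$3\cdot81^de^{-p}\le3T^{-\alpha}$. Together with Lemma~\ref{lem:coupling}, this
shows that with probability at least $1-4T^{-\alpha}$,
\[
\|\hat A_{a,t}-A^*\|\le2e\beta\|\Delta_0\|
+32\sqrt{\frac{e\,p\,\nu}{nB\lambda}}+\frac{16}T .
\]
By Lemma~\ref{lem:basic}(c) and $nB\le T$, we have
$\nu/(nB\lambda)\ge1/(2T^2)$. The last term is therefore smaller than the middle
one, and the theorem follows. \qed

\section{Prediction Error: Proof of Theorem~\ref{thm:pred}}\label{app:pred}

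Fix $y\in\R^d$. Since $v_s$ is independent of block $s$, the left side of
\eqref{eq:buffer} and Lemma~\ref{lem:basic}(b) give
$\E Q_s\ge\frac B8\,\E\|v_s\|_G^2$. By \eqref{eq:energy} and Cauchy--Schwarz,
\[
h\,\E Q\le2\|y\|_{G^{-1}}\Big(n\sum_{s=a+1}^t\E\|v_s\|_G^2\Big)^{1/2}
\le2\|y\|_{G^{-1}}\Big(\frac{8n}B\,\E Q\Big)^{1/2}.
\]
As $Q$ is bounded, it follows that $h^2\,\E Q\le32n\|y\|_{G^{-1}}^2/B$. Now
\eqref{eq:decomp}, \eqref{eq:mart} and Lemma~\ref{lem:moment} (with $p\ge2$) give
\[
\E\|\bar\Delta y\|^2\le2\beta^2\|\Delta_0\|^2\|y\|^2
+\frac{64\tr(\Sigma)}{nB}\,\|y\|_{G^{-1}}^2 .
\]
Summing over the columns $y$ of $G^{1/2}$, each of which has $\|y\|_{G^{-1}}=1$,
we obtain
\begin{equation}\label{eq:coupledpred}
\E\|\bar\Delta G^{1/2}\|_F^2\le2\beta^2\tr(G)\|\Delta_0\|^2
+\frac{64\,d\tr(\Sigma)}{nB}.
\end{equation}

It remains to return to the actual output, for which we need a crude bound on
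$\cD^c$. The output is either $0$ or an average of iterates computed from
covariates with $\|X_\tau\|^2\le R$. In both cases \eqref{eq:update} and
$hR\le1$ give
\[
\|\hat A_{a,t}-A^*\|\le1+R^{-1/2}\sum_{\tau<T}\|\eta_\tau\| .
\]
Applying \eqref{eq:subg} to the coordinates of $\eta_\tau$ gives
$\|\eta_\tau\|_{L^4}^2\le4C_\mu\tr(\Sigma)\le R$. Hence
$\|\hat A_{a,t}-A^*\|_{L^4}\le2T$, and Cauchy--Schwarz gives
$\E\big[\|\hat A_{a,t}-A^*\|^2\,\mathbf 1[\cD^c]\big]\le4T^{2-\alpha/2}\le4T^{-2}$.
We use this on $\cD^c$ and Lemma~\ref{lem:coupling} on $\cD$. Since
$\|KG^{1/2}\|_F^2\le\|K\|^2\tr(G)$ for every $K$, \eqref{eq:pred} yields
\[
\E\,\lpred(\hat A_{a,t})-\tr(\Sigma)
\le2\,\E\|\bar\Delta G^{1/2}\|_F^2+\frac{(2\cdot16^2+4)\tr(G)}{T^2}.
\]
By Lemma~\ref{lem:basic}(c), $\tr(G)/T^2\le2\tr(\Sigma)/(nB)$. Substituting
\eqref{eq:coupledpred} completes the proof. \qed

\end{document}
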